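# The Exact Limit of Camouflage-Resistant Peeling

Claude

*Autonomous unpublished manuscript*

How much fraud can hide from a detector that works by exonerating nodes? FRAUDAR decides about each node once and finds a block with at least half the optimal density. We determine exactly what is gained by letting each node be reconsidered $L$ times.

We study *peeling rules*. These are finite-state local rules in which suspicion only falls over time, and in which an extra edge or a more suspicious neighbor never helps a node. Among rules whose states can fall at most $L$ times, the best approximation ratio on weighted bipartite graphs is exactly
$$1-\binom{2L}{L}4^{-L}\;=\;\tfrac12,\ \tfrac58,\ \tfrac{11}{16},\ \tfrac{93}{128},\ \dots$$
We (a) attain this ratio with a near-linear algorithm for each fixed $L$, (b) construct a single attack that proves the matching bound for all rules with a given number of states, and (c) extend both results to data with $r$ modes, where the optimal ratio for fixed $L$ is $\Theta(r^{-1/L})$. The lower bound needs no complexity assumption, but it applies only to peeling rules and uses very large graphs.

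Additional Key Words and Phrases: Fraud detection, densest subgraph, cores, lower bounds

## 1. INTRODUCTION

Must a fast, camouflage-resistant detector concede a factor of two to the fraudster? If it may revisit its decisions, how much does each visit buy?

Hooi et al. [2017] proposed FRAUDAR, which repeatedly deletes the least suspicious node of a user–object graph. Their Theorem 4.3 gives a $1/2$-approximation to the densest block. Their Theorem 4.5 turns this into a bound on undetected fraud, with leading constant 2.

Peeling suits this adversarial setting because it is monotone. At a fixed threshold, a node that survives because of its fraudulent edges also survives when camouflage is added. We ask how far the guarantee can be improved while keeping this mechanism. We allow any finite partially ordered set of states and any monotone local update, and we bound only the number $L$ of times that a state can fall.

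Let $\Gamma_a$ denote a sum of $a$ independent exponential variables of mean one, with $\Gamma_0=0$. Superscripts denote independent copies. For data with $r$ modes, such as user, object and time, the answer is
$$\alpha=\alpha_{r,L}=\frac1L\,\mathbb E\min\big(\Gamma_L^{1},\dots,\Gamma_L^{r}\big).\tag{1}$$

The contributions are the following.

—*Algorithm*: MULTIPEEL gives each node $L$ lives and has ratio $\alpha$ for every metric in FRAUDAR's family. A second life raises the bipartite guarantee from $1/2$ to $5/8$, and the three-mode guarantee from $1/3$ to $13/27$.

—*Lower Bound*: no finite-state peeling rule of depth $L$ has a better ratio. On bipartite graphs, ratio $1-\varepsilon$ therefore takes depth $(1+o(1))/(\pi\varepsilon^2)$.

—*A Universal Attack*: the hard block depends on the rule only through bounds on its depth and its number of states. Keeping the rule secret does not help, and neither does any column-weighting.

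—*Bounds on Fraud*: the constant 2 in FRAUDAR's bound becomes $1/\alpha_{2,L}$, which is optimal for these rules.

## 2. BACKGROUND AND RELATED WORK

*Peeling and Cores:* Charikar [2000] proved the ratio $1/2$ for greedy peeling, and the ratio is tight for that algorithm [Gudapati et al. 2021]. M-Zoom [Shin et al. 2016] obtains $1/r$ for $r$ modes. Batagelj and Zaveršnik [2011] define generalized cores by an arbitrary monotone test on a node's remaining neighbors. These correspond to depth one, and they are the closest earlier model. We know of no earlier determination of the optimal ratio at any greater depth.

*Near-Optimal Dense Subgraphs:* Maximum flow finds the densest subgraph exactly [Goldberg 1984]. Iterated peeling converges to the optimum [Boob et al. 2020; Chekuri et al. 2022], and Grigorescu and Taziki [2026] give a linear-time approximation scheme. These algorithms are not peeling rules in our sense, so our lower bound does not limit them. Splitting an edge among its endpoints, as MULTIPEEL does, comes from the dual of Charikar's linear program. It also underlies fractional peeling [Harb et al. 2022], which rounds a split computed beforehand. Our split is a fixed function of the endpoints' current lives.

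*Order Indistinguishability:* Moran et al. [1985] used Ramsey's theorem to force algorithms to depend only on the order of their inputs. Gravin et al. [2023] constructed random sets whose order statistics are nearly indistinguishable. We use their lemma to build the attack.

*Extremal Waiting Times:* Among phase-type distributions of a given order, the distribution of $\Gamma_L$ is the least variable [Aldous and Shepp 1987]. Lemma 5.5 is an elementary inequality of this kind.

Table I summarizes the guarantees.

**Table I. Approximation Ratios of Peeling**

| | $r=2$ | $r=3$ | large $r$ |
|---|---|---|---|
| FRAUDAR, M-Zoom | $1/2$ | $1/3$ | $1/r$ |
| Optimal at depth 2 | $5/8$ | $13/27$ | $\Theta(r^{-1/2})$ |
| Optimal at fixed depth $L$ | $1-\binom{2L}{L}4^{-L}$ | $\alpha_{3,L}$ | $\Theta(r^{-1/L})$ |

## 3. PROBLEM DEFINITION

A *graph* has a finite node set $\mathcal V$, divided into $r\ge2$ sides, and a set $\mathcal E$ of edges, each containing one node of every side. For $r=2$, side 1 holds the users and side 2 holds the objects. Nodes have weights $a_v\ge0$ and edges have weights $c_e>0$. Following Hooi et al., put
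$$f(S)=\sum_{v\in S}a_v+\sum_{e\subseteq S}c_e,\qquad g(S)=\frac{f(S)}{|S|},\qquad g^*=\max_{S\ne\emptyset}g(S).$$
*Unweighted* means that $a_v=0$ and $c_e=1$ throughout.

*Attack Model.* A fraudster joins $m_0$ accounts to $n_0$ customers and supplies at least a fraction $\lambda$ of each customer's edges. Camouflage consists of further edges from those accounts to other objects. A column-weighting gives weight $h(d)$ to each edge at an object of degree $d$, so camouflage leaves the weights inside the fraudulent block unchanged.

*Detectors.* Each node holds a state, and state 0 means that it has been exonerated. The *view* of a node is a multiset. It has one entry $(c_e,y)$ for each incident edge whose other endpoints all have nonzero states, where $y$ lists those states.

**Definition 3.1.** A *peeling rule* specifies the following for each side.

- A finite partially ordered set of states, with a least element $0$ and a greatest element $\top\neq0$.
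- An update $\Psi(x,n)\le x$ for each state $x$ and view $n$. The update may also depend on the node's weight.

The value $\Psi(x,n)$ must be monotone: it stays the same or rises when $x$ is raised, when an entry is added to $n$, or when a state within an entry is raised.

All nodes start at $\top$ and are updated until no update changes anything. The nodes left in nonzero states are *flagged*. The *depth* of the rule is the largest number of strict decreases in a chain from $\top$ to $0$.

For example, a node may hold a score in $\{0,\dots,L\}$, or $L$ interacting warning bits that can only be switched off. Both have depth $L$.

Call a labeling by states *stable* if no update changes it.

**Lemma 3.2 (Camouflage Resistance).** *In every order of updates, a rule ends at the greatest stable labeling. A node flagged when a block is examined alone is flagged in every graph that contains the block with the same weights.*

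*Proof.* By monotonicity and induction on the updates, the current labeling dominates every stable labeling. A stable labeling of a block, extended by zeros, is stable in the larger graph. ∎

A rule is *$\theta$-sound* if it flags nothing on every weighted graph with $g^*<\theta$. It is *$\rho$-complete* if it flags something on every weighted graph with $g^*\ge\rho$. Soundness asks only that the alarm be justified. It does not require the flagged set itself to be dense.

**Problem Definition 1.** *Find the largest ratio $\theta/\rho$ of a $\theta$-sound, $\rho$-complete peeling rule of depth at most $L$.*

**Theorem 3.3.** *Let $r\ge2$, $L\ge1$ and $\theta>0$. Some peeling rule of depth $L$ is $\theta$-sound and $(\theta/\alpha)$-complete. No $\theta$-sound peeling rule of depth at most $L$ is $\rho$-complete for any $\rho<\theta/\alpha$.*

Section 4 proves the first assertion and Section 5 proves the second.

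## 4. PROPOSED METHOD

### 4.1. Shares

Suppose that the endpoints of an edge have $\ell=(\ell_1,\dots,\ell_r)$ lives. Imagine that each loses lives at the times of an independent Poisson process. We charge each endpoint with the probability that it runs out first. Define
$$W(\ell)=\mathbb E\min_s\Gamma^s_{\ell_s},\qquad \sigma_s(\ell)=\Pr\big[\Gamma^s_{\ell_s}<\Gamma^i_{\ell_i}\text{ for all }i\ne s\big]\quad(\ell_s\ge1).$$
If all $\ell_i$ are positive, the shares sum to one. If some $\ell_i$ is zero, the shares and $W(\ell)$ are zero. The share $\sigma_s$ is nondecreasing in $\ell_i$ for $i\neq s$. Also, $W$ is nondecreasing and $W(L,\dots,L)=\alpha L$.

**Lemma 4.1.** *Let $\mathbf 1_s$ be the $s$th unit vector. If $\ell_s\ge 1$, then $W(\ell)-W(\ell-\mathbf 1_s)=\sigma_s(\ell)$.*

*Proof.* We have $W(\ell)=\int_0^\infty\prod_i\Pr[\Gamma_{\ell_i}>t]\,dt$. The difference $\Pr[\Gamma_a>t]-\Pr[\Gamma_{a-1}>t]$ equals $e^{-t}t^{a-1}/(a-1)!$, which is the density of $\Gamma_a$. ∎

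*Example 4.2.* For $r=L=2$, endpoints with equally many lives split an edge evenly. Otherwise, the endpoint with one life takes $3/4$ and the endpoint with two takes $1/4$.

### 4.2. Algorithm

A node is *live* if it has a life left. Write $\ell_e$ for the lives of the endpoints of $e$. The load of a live node $v$ on side $s$ is
$$\operatorname{load}(v)=\alpha a_v+\sum_{e\ni v}c_e\,\sigma_s(\ell_e).$$

> **ALGORITHM 1: MULTIPEEL**
> 1. Give every node $L$ lives.
> 2. While some node is live, record the set of live nodes, and take one life from a live node of least load.
> 3. Return the recorded set with the largest value of $g$.

For $r=2$ and $L=1$, the load is half of the node's contribution to $f$, and the algorithm is FRAUDAR.

The *threshold version* takes lives, in any order, only from nodes with load below $\theta$. It flags the nodes that remain live.

This version computes the outcome of a peeling rule of depth $L$. Let $\Psi(x,n)$ be the largest $a\in\{1,\dots,x\}$ for which a node with $a$ lives and view $n$ has load at least $\theta$, or 0 if there is none. This update is monotone. The threshold version never falls below a stable labeling and stops at one, so it finds the greatest.

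*Scalability.* Fix $r$. By Lemma 4.1, $rW(\ell)=1+\sum_sW(\ell-\mathbf 1_s)$ for positive $\ell$, so the shares can be tabulated in $O(L^r)$ arithmetic operations. Each edge is updated at most $rL$ times. With a priority queue, the rest of Algorithm 1 takes $O(L(|\mathcal V|+|\mathcal E|)\log|\mathcal V|)$ operations. The threshold version needs only an ordinary queue, which removes the logarithm.

### 4.3. Theoretical Bounds

**Theorem 4.3.** *Algorithm 1 returns a set of density at least $\alpha g^*$. The set $F$ flagged at threshold $\theta$ is empty or has $g(F)\ge\theta$. Moreover, every nonempty set $S$ satisfies*
$$f(S)-f(S\cap F)<\theta|S|/\alpha.\tag{2}$$

*Proof.* The loads of a live set $X$ sum to at most $f(X)$. Hence $g(X)$ is at least the least load, and $g(F)\ge\theta$ if $F\neq\emptyset$.

For a set $S$, consider the potential
$$\Phi_S=\alpha\sum_{v\in S}a_v\ell_v+\sum_{e\subseteq S}c_eW(\ell_e).$$
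It starts at $\alpha Lf(S)$. It changes only when some $v\in S$ loses a life, which happens at most $L|S|$ times. By Lemma 4.1, it then falls by at most $\operatorname{load}(v)$. In the threshold version each such load is below $\theta$, and the final potential is at most $\alpha Lf(S\cap F)$. This gives (2).

In Algorithm 1, let $\hat\theta$ be the largest load at which a life is taken. The live set at that moment has density at least $\hat\theta$. The potential ends at zero, so $\alpha Lf(S)\le\hat\theta L|S|$ for every $S$. ∎

By (2), $F$ is nonempty whenever $g^*\ge\theta/\alpha$. This proves the first half of Theorem 3.3.

## 5. LOWER BOUND

**Theorem 5.1 (Universal Attack).** *Fix $r,L,Q$ and $\varepsilon\in(0,1)$. For every sufficiently large integer $b$, with $D=b^{2r-2}$, there is an unweighted graph $H$ with these properties.*

1. *Its density is at least $(1-\varepsilon)D/r$, and every node on side $r$ has degree exactly $D$.*
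2. *Consider any peeling rule of depth at most $L$ with at most $Q$ states per side. If it flags a node of $H$, then it flags every node of some nonempty unweighted graph with $g^*<(1+\varepsilon)\alpha D/r$.*

This implies the second half of Theorem 3.3. Given a $\theta$-sound rule, let $Q$ bound its number of states. Apply Theorem 5.1 to its behavior on graphs whose edges all have weight $r\theta/((1+\varepsilon)\alpha D)$ and whose nodes have weight zero. By soundness, it flags nothing in $H$. Yet the weighted density of $H$ is at least $\frac{1-\varepsilon}{1+\varepsilon}\cdot\theta/\alpha$.

The proof of Theorem 5.1 has two parts. First, we build $H$ so that an order of updates prescribed separately on each edge of a template can always be realized by one global schedule. Second, a fixed-point argument shows that a rule either admits a prescription that exonerates everyone, or raises an alarm on a sparse graph.

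Throughout the proof, graphs are unweighted. A view is then a vector of counts indexed by the tuples $y$ of nonzero states.

### 5.1. The Attack

A *timeline* is a set of $L$ real numbers. A *pattern* is a word in which each of the letters $1,\dots,r$ occurs $L$ times. A tuple of $r$ timelines *realizes* a pattern if they are disjoint and, when their union is sorted, the indices of the timelines spell that word.

For a finite set of integers $Z$, let $Z_I$ consist of the elements whose ranks lie in $I$. We use the following result [Gravin et al. 2023, Lemma 2.4 of the arXiv version].

> For all $j$ and $\gamma>0$, there is a finitely supported random $j$-element set $Z$ of integers such that $Z_I$ and $Z_J$ are within total variation distance $\gamma$ whenever $I,J\subseteq\{1,\dots,j\}$ have equal size.

**Lemma 5.2.** *For every $\gamma>0$ there are a finite set $\Omega$, a timeline $\tau(\omega)$ for each $\omega\in\Omega$, and permutations $\phi_{P,1},\dots,\phi_{P,r}$ of $\Omega$ for each pattern $P$, with the following property. For each $P$, the timelines $\tau(\phi_{P,1}(\omega)),\dots,\tau(\phi_{P,r}(\omega))$ realize $P$ for all but a fraction $\gamma$ of the $\omega$.*

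*Proof.* Take $j=rL$ and error $\gamma/(2r)$ in the cited result. Perturb the probabilities to be rational, keeping the error below $\gamma/r$. Then $Z$ is uniform on a finite list $(Z^\omega)_{\omega\in\Omega}$. Put $\tau(\omega)=Z^\omega_{\{1,\dots,L\}}$.

For each $I$ of size $L$, match equal entries of the lists $(Z_I^\omega)$ and $(\tau(\omega))$. This gives a permutation $\phi_I$ with $\tau(\phi_I(\omega))=Z_I^\omega$ outside a fraction $\gamma/r$ of the indices. Let $\phi_{P,s}=\phi_I$, where $I$ is the set of positions of letter $s$ in $P$. ∎

Let the *template* $K$ be the complete $r$-partite graph with $b^2$ nodes per side. Its nodes have degree $D$. Let $\Pi$ be the set of all assignments of patterns to the edges of $K$. Apply Lemma 5.2 with $\gamma=\varepsilon/(D|\Pi|)$.

Over each node $v$ of $K$, create the nodes $(v,\omega)$ for all $\omega=(\omega_\pi)_{\pi\in\Pi}\in\Omega^\Pi$. For each edge $e=(v_1,\dots,v_r)$ of $K$ and each $\omega\in\Omega^\Pi$, create an edge whose $s$th endpoint is
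$$\Big(v_s,\ \big(\phi_{\pi(e),s}(\omega_\pi)\big)_{\pi\in\Pi}\Big).$$
Each node over $v$ now has exactly one edge over each template edge at $v$.

Call an edge *defective* if, for some $\pi$, the index $\omega_\pi$ is among the exceptions of Lemma 5.2 for the pattern $\pi(e)$. In each defective edge, replace the endpoints on sides $1,\dots,r-1$ by new nodes of degree one, lying over the same template nodes. The result is $H$.

Suppose that there were $n$ nodes before the replacement. There are $nD/r$ edges, of which a fraction at most $\gamma|\Pi|$ are defective. At most $\varepsilon n$ nodes are therefore added. This proves property 1.

### 5.2. Plans

A *plan* consists of an assignment $\pi\in\Pi$ and a sequence of states
$$\top=x_v^0\ge x_v^1\ge\dots\ge x_v^L=0$$
for each template node $v$.

For $v$ on side $s$ and $1\le a\le L$, define the planned view $n_v^a$ as follows. On an edge $e\ni v$, the endpoint $u$ on side $i\ne s$ is seen in state $x_u^j$, where $j$ counts the letters $i$ that precede the $a$th letter $s$ in $\pi(e)$. The plan is *valid* for a rule if
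$$\Psi(x_v^{a-1},n_v^a)\le x_v^a\qquad\text{for all }v,a.$$
The patterns need not be consistent with any schedule on $K$ itself.

**Lemma 5.3.** *A rule that has a valid plan flags nothing in $H$.*

*Proof.* Give $(v,\omega)$ the timeline $\tau(\omega_\pi)$, where $\pi$ belongs to the plan. Each nondefective edge over $e$ then realizes $\pi(e)$. On a defective edge, choose the timelines of the new nodes so that it too realizes $\pi(e)$.

Let $x^*$ be a stable labeling. We claim that $x_z^*\le x_v^a$ for every node $z$ over $v$ and every $a$. This is trivial for $a=0$. For the other pairs $(z,a)$, use induction on the $a$th time in the timeline of $z$.

The earlier times give $x_z^*\le x_v^{a-1}$. They also bound the states on each edge at $z$ by those used in $n_v^a$. Distinct edges at $z$ lie over distinct template edges. Stability and monotonicity now give $x_z^*\le\Psi(x_v^{a-1},n_v^a)\le x_v^a$. Taking $a=L$ shows that $x^*=0$. ∎

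### 5.3. A Fixed Point

Choose $\delta\in(0,1/3]$ so that $\kappa=1+3\delta$ satisfies $\kappa^{r+2}\le1+\varepsilon/2$. Put $N=r2^Q$, and take $b$ so large that
$$\delta b\ge\max(N,r^{rL}),\qquad N^r<\varepsilon\alpha D/(2r).\tag{3}$$
Set
$$D_1=\kappa^rD,\quad D_2=\kappa D_1,\quad D_3=\kappa D_2,\quad \beta=\frac{\delta}{ND_3},\quad \eta=\frac{\beta^N\delta}{N}.$$

Fix a rule as in property 2. A *history* $k$ is a strictly decreasing sequence of nonzero states of one side, starting at $\top$. Write $x(k)$ for its last state. Each history has at most $L$ terms, and there are at most $N$ histories over all sides.

Give each history a number $w_k\in[\eta,1+\eta]$ and a probability distribution $P_k$ on $\{x:x\le x(k)\}$. These parameters define $r$ independent random processes, one per side. Each starts at time 0 in the history $(\top)$. It stays in $k$ for an exponential time of mean $w_k$, and then independently draws $x$ from $P_k$.

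- If $0<x<x(k)$, it appends $x$ to its history.
- If $x=0$, it ends.
- If $x=x(k)$, it also ends, and we say that it *stalls*.

A process that has ended has state 0. The sequence of its draws is called its *run*.

Let $T_k$ be a sum of independent exponentials whose means are the $w_{k'}$ of the prefixes $k'$ of $k$, including $k$. This is the time at which a process leaves $k$, given that it visits $k$. Let $p_k(y)$ be the probability that the other $r-1$ processes have the nonzero states $y$ at an independent time $T_k$.

**Lemma 5.4.** *Let $\zeta$ be uniform on $[D_1,D_2]$. The parameters can be chosen so that, for every $k$,*
$$P_k\text{ is the law of }\Psi\big(x(k),\lfloor\zeta p_k\rfloor\big),\qquad w_k=\eta+P_k(x(k)).\tag{4}$$
*Here the floor is taken coordinatewise.*

*Proof.* The vector $p_k$ is continuous in the parameters. Indeed, the probability of each run is a polynomial in the entries of the distributions, each holding time is $w_k$ times a standard exponential, and ties have probability zero.

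For a given $p\ge0$, the vector $\lfloor\zeta p\rfloor$ is locally constant in $p$ within the nonnegative orthant, except for finitely many $\zeta$. So the law in (4) is continuous as well. Replace each $P_k$ by this law, and each $w_k$ by $\eta$ plus the mass that this law gives to $x(k)$. This is a continuous map of a compact convex set into itself, and Brouwer's theorem gives a fixed point. ∎

Fix such parameters. We distinguish two cases, according to how often the processes stall.

### 5.4. Rare Stalls Give a Valid Plan

Suppose that each process stalls with probability at most $\delta$.

We use a rounding fact. Given at most $\delta b$ nonnegative numbers $q_i$ with sum at least $1-\delta$, there are nonnegative integers $b_i\le\kappa bq_i$ with sum $b$. This holds because
$$\sum_i\lfloor\kappa bq_i\rfloor\ge\kappa(1-\delta)b-\delta b\ge b.$$

Divide each side of $K$ into $b$ groups of $b$ nodes. There are at most $N$ runs that do not stall. By (3), we can give each group such a run, using each run $R$ for at most $\kappa b\Pr[R]$ groups. The planned states of a node are $\top$ followed by its group's run, padded with zeros.

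Now take one group from each side. Conditional on their runs, the order of the draws of the $r$ processes is a random word. Append the missing letters in a fixed order to obtain a random pattern.

Number the nodes of each group modulo $b$. Split the $b^r$ edges on these groups into $b$ classes by the sum of their endpoints' numbers. Each node lies in $b^{r-2}$ edges of each class. Give each class a pattern, using each pattern for at most $\kappa b$ times its conditional probability. This completes the plan.

Consider a node $v$ whose run leaves history $k$ at its $a$th draw. We bound $n_v^a(y)$ by summing over the runs of the other $r-1$ groups and over the patterns. Each of these $r$ choices is used at most $\kappa b$ times its probability. Hence
$$n_v^a(y)\le b^{r-2}(\kappa b)^r\,p_k(y)=D_1p_k(y).$$
Since the left side is an integer, $n_v^a\le\lfloor\zeta p_k\rfloor$ for every $\zeta\in[D_1,D_2]$.

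The run has positive probability. By (4), therefore, $x_v^a=\Psi(x(k),\lfloor\zeta p_k\rfloor)$ for some such $\zeta$. Monotonicity gives $\Psi(x_v^{a-1},n_v^a)\le x_v^a$. The padded steps start from state 0 and satisfy this condition trivially. So the plan is valid, and by Lemma 5.3 the rule flags nothing in $H$.

### 5.5. Frequent Stalls Give a False Alarm

The constant $\alpha$ enters through the following inequality.

**Lemma 5.5.** *Let $Y_s=\sum_{a=1}^Lw_{s,a}E_{s,a}$ for $s=1,\dots,r$, where $w_{s,a}\ge0$ and the $E_{s,a}$ are independent standard exponentials. Then*
$$\mathbb E\min_sY_s\le\frac\alpha r\sum_s\mathbb EY_s.$$

*Proof.* The left side is concave in the matrix $w$. It is unchanged by permuting the rows, or the entries within any row. Averaging over these permutations replaces every entry by the mean entry $\bar w$, and cannot decrease the value. The value at that matrix is $\bar w\alpha L$, which equals the right side. ∎

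Suppose now that some process stalls with probability greater than $\delta$. We build a sparse graph on which the rule flags every node.

*Occupation times.* Let $q_k$ be the probability of visiting $k$, and let $\mu_k=q_kw_k$ be the expected time spent there. For a tuple $\mathbf k$ with one history per side, let $t_{\mathbf k}$ be the expected time during which the processes occupy these histories simultaneously.

The holding time in $k$ is exponential, so the probability of being in $k$ at time $t$ is $\mu_k$ times the density of $T_k$ at $t$. By independence,
$$\mu_k\,p_k(y)=\sum_{\mathbf k}t_{\mathbf k},\tag{5}$$
where the sum is over the tuples that contain $k$ and whose other histories end in the states $y$.

*Discarding rare histories.* A process stalls with probability $\sum_kq_kP_k(x(k))$, summed over its histories. By (4), some history thus has $\mu_k>\delta/N$.

One of the $N+1$ disjoint intervals $(\beta^{i+1}\delta/N,\ \beta^i\delta/N]$, for $0\le i\le N$, contains no $\mu_k$. Keep the histories whose $\mu_k$ lies above this interval, and discard the others. At least one history is kept.

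A kept history has $w_k\ge\mu_k>\eta$, and so $P_k(x(k))>0$. By (4) and monotonicity,
$$\Psi\big(x(k),\lfloor D_2p_k\rfloor\big)=x(k).\tag{6}$$
If $k$ is kept and $k'$ is discarded, then $\mu_{k'}<\beta\mu_k$. The tuples containing $k'$ have total time at most $\mu_{k'}$. So the tuples containing any discarded history contribute at most $N\beta\mu_k$ to (5).

*The graph.* For a large integer $M$, create a class $V_k$ of $\lceil M\mu_k\rceil$ nodes for each kept history. Create $\lfloor MD_3t_{\mathbf k}\rfloor$ edges of *type* $\mathbf k$ for each tuple of kept histories.

For each $k$, list the edges whose type contains $k$, grouped first by the other states $y$ and then by type. Deal them cyclically to the nodes of $V_k$. From every consecutive part of the list, each node receives the average number of edges, rounded up or down. In particular, it receives at most
$$D_3t_{\mathbf k}/\mu_k+1\tag{7}$$
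edges of type $\mathbf k$.

To remove repeated edges, number the edges $1,\dots,J$ and replace each node $v$ by copies $(v,i)$ for $i\in\mathbb Z_J$. Replace edge number $j$, say $(v_1,\dots,v_r)$, by the $J$ edges $((v_1,i+j),(v_2,i),\dots,(v_r,i))$. All edges are now distinct, and each copy keeps its node's class and its counts of each edge type. If there are no edges, skip this step. Call the result $G'$.

*Every node is flagged.* Label $V_k$ with $x(k)$. By (6), this labeling is stable provided that each node of $V_k$ has at least $\lfloor D_2p_k(y)\rfloor$ edges showing $y$. Only the case $D_2p_k(y)\ge1$ needs proof. As $M\to\infty$, the average number of such edges tends to a limit that is at least
$$D_3\big(p_k(y)-N\beta\big)\ \ge\ D_2p_k(y)+3\delta-\delta\ >\ D_2p_k(y).$$
For large $M$, cyclic dealing therefore gives every node enough edges. By Lemma 3.2, all of $G'$ is flagged.

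*Every subset is sparse.* Fix a set $S$ of nodes. Put $z_k=|S\cap V_k|/\mu_k$ for kept histories and $z_k=0$ for the others. By (7), $S$ contains at most $D_3t_{\mathbf k}\min_{k\in\mathbf k}z_k+|S|$ edges of type $\mathbf k$. Thus
$$f(S)\le D_3\sum_{\mathbf k}t_{\mathbf k}\min_{k\in\mathbf k}z_k+N^r|S|.$$

Let $Z_s(t)=z_k$ when process $s$ is in history $k$ at time $t$, and let $Z_s(t)=0$ once it has ended. Put $Y_s=\int_0^\infty Z_s(t)\,dt$. Conditional on the runs, the $Y_s$ have the form required by Lemma 5.5, because each run visits at most $L$ histories. Applying the lemma and averaging over the runs gives
$$\sum_{\mathbf k}t_{\mathbf k}\min_{k\in\mathbf k}z_k=\mathbb E\int_0^\infty\min_sZ_s(t)\,dt\le\mathbb E\min_sY_s\le\frac\alpha r\sum_k\mu_kz_k=\frac\alpha r|S|.$$
By (3), $G'$ has $g^*\le\alpha D_3/r+N^r<(1+\varepsilon)\alpha D/r$. Together with Section 5.4, this proves Theorem 5.1. ∎

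## 6. IMPLICATIONS

### 6.1. Bounding Fraud

Take $r=2$, zero node weights, and a positive nonincreasing column-weighting $h$. Say that a fraudulent edge *escapes* if at least one of its endpoints is unflagged.

**Theorem 6.1.** *(a) Suppose that all customers have degree at most $\Delta$. Under any camouflage, the number of fraudulent edges that escape MULTIPEEL at threshold $\theta$ is less than*
$$\frac{\theta\,(m_0+n_0)}{\alpha_{2,L}\;h(\Delta)}.\tag{8}$$

*(b) Fix $L,Q$ and $\varepsilon\in(0,1)$. For every sufficiently large square $\Delta$, there is an attack with $\lambda=1$ and customer degree $\Delta$ such that the following holds for every $h$ and every honest graph. At $\theta=(1+\varepsilon)\alpha_{2,L}h(\Delta)\Delta/2$, its number of edges is at least $\frac{1-\varepsilon}{1+\varepsilon}$ times (8). No $\theta$-sound rule of depth at most $L$, with at most $Q$ states per side, flags any of its nodes.*

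*Proof.* For (a), apply (2) to the fraudulent block, whose edges all weigh at least $h(\Delta)$.

For (b), add the graph $H$ with $D=\Delta$ to the honest graph as a disjoint block. Every object of $H$ has degree $\Delta$, so every edge of $H$ has weight $h(\Delta)$. Rules act independently on disjoint blocks. If a node of $H$ were flagged, Theorem 5.1 would give an alarm on a weighted graph with $g^*<\theta$. The edge count follows from property 1. ∎

One may always take $\Delta=m_0/\lambda$ in (a). Likewise, suppose that Algorithm 1 returns density $\hat g$ under the weighting $h(d)=1/\log(d+c)$. By Theorem 4.3, every fraudulent block then has at most
$$\alpha_{2,L}^{-1}\,(m_0+n_0)\,\hat g\,\log(m_0/\lambda+c)$$
edges. This is Theorem 4.5 of Hooi et al., with the constant 2 replaced by $8/5,\ 16/11,\ 128/93,\dots$ for $L=2,3,4,\dots$

### 6.2. Returning the Best Intermediate Set

Algorithm 1 compares all of its intermediate sets. This freedom does not improve the worst case, even with another priority in place of the load.

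**Corollary 6.2.** *In Algorithm 1, replace the load by any function of a node's side, lives and view that is monotone in the view. With adversarial tie-breaking, the worst-case ratio on unweighted graphs is at most $\alpha_{r,L}$.*

*Proof.* Each threshold $t$ for the priority defines a peeling rule with $L+1$ states, as in Section 4.2. Take $H$ from Theorem 5.1 with $Q=L+1$. Only finitely many priority values can occur on $H$. Let $t$ be the largest of them whose rule flags a node of $H$. Theorem 5.1 gives a sparse graph $G'$ that this rule flags entirely.

Run the algorithm on $H$ together with many disjoint copies of $G'$, breaking ties toward $H$. While $H$ has a live node, it has one of priority at most $t$, by the maximality of $t$. During this period, any node chosen in a copy of $G'$ has priority below $t$. The copies therefore never fall below their stable labelings, and they remain entirely live.

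Every recorded set thus either contains all the copies or avoids $H$. With enough copies, its density is below $(1+\varepsilon)\alpha D/r$, whereas $g^*\ge(1-\varepsilon)D/r$. ∎

## 7. CONCLUSION

FRAUDAR's factor $1/2$ is the first term of an exact hierarchy.

—*Algorithm*: giving each node $L$ lives attains $\alpha_{r,L}$. For fixed $r$ and $L$ it runs in near-linear time, and its threshold version is camouflage-resistant.

—*Lower Bound*: no finite-state peeling rule of depth $L$ does better, whatever its states and updates.

—*Bounds on Fraud*: the resulting bound on escaping edges is tight for these rules under every positive nonincreasing column-weighting.

The attack is very large, since the construction behind Lemma 5.2 uses a tower of exponentials. We have run no experiments and make no claim about typical data. It remains open how large an attack must be to approach the bound, and whether a rule can do better if it need only be sound on graphs with prescribed column degrees.

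## APPENDIX

### A. EVALUATING THE RATIO

For $r=2$, write $\Gamma_L^1=TB$ and $\Gamma_L^2=T(1-B)$. Here $T$ has mean $2L$ and is independent of $B\sim\operatorname{Beta}(L,L)$. The minimum is $T(1-|2B-1|)/2$, so $\alpha_{2,L}=1-\mathbb E|2B-1|$. Finally,
$$\mathbb E|2B-1|=\frac{2\,(2L-1)!}{(L-1)!^2}\int_{1/2}^1(2u-1)\big(u(1-u)\big)^{L-1}du=\frac{2\,(2L-1)!}{(L-1)!^2}\cdot\frac{4^{-L}}L=\binom{2L}L4^{-L}.$$
By Stirling's formula, this is $(1+o(1))/\sqrt{\pi L}$.

In general, $\alpha_{r,L}=L^{-1}\int_0^\infty\Pr[\Gamma_L>t]^r\,dt$. For example,
$$\alpha_{3,2}=\tfrac12\int_0^\infty e^{-3t}(1+t)^3\,dt=\tfrac{13}{27}.$$
For fixed $L$, we have $\Pr[\Gamma_L>t]=\exp(-\Theta(t^L))$ on $[0,1]$, and the integral over $t>1$ is exponentially small in $r$. Hence $\alpha_{r,L}=\Theta(r^{-1/L})$.
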